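# The Generalized Distributive Law and the Dual Distance of a Code

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece [3] observed that an inference problem has many junction graphs, and proposed using this freedom to find better iterative algorithms. We show that for erasure decoding of several classical families of codes, no junction graph of polynomial size works, even with arbitrary hidden variables and kernels. Suppose a uniformly random word of a $q$-ary linear code with dual distance $d$ is sent through a channel with fixed erasure probability in $(0,1)$. On any junction graph of size $S$, the probability that the generalized distributive law ever assigns belief zero to any value of any erased symbol is at most $O(S^5)\exp(-\Omega((d/\log^2 q)^{1/9}))$. For linear kernels, the beliefs about erased symbols otherwise stay exactly uniform. The proof rests on a theorem of independent interest: bounded independence fools monotone circuits of unrestricted depth, up to an arbitrarily small fixed change in the density of the input.

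## 1. Introduction.

Which codes can be decoded iteratively, if we are free to choose the graph? The generalized distributive law (GDL) [2] runs on any junction graph, and Aji and McEliece [3] showed that there are usually many to choose from. With the hidden variables of Wiberg [21] and Forney [9], the supply is unlimited. One might therefore hope that Reed–Solomon or Reed–Muller codes have good graphs which nobody has found yet.

We show that on the erasure channel they do not. For a fixed erasure probability, the GDL needs a graph of size $\exp(\Omega((d/\log^2q)^{1/9}))$ before it has an appreciable chance of ruling out even one value of one erased symbol (Theorem 5, Section 6). Here $d$ is the dual distance, and to rule out a value is to give it belief exactly zero. The topology, hidden alphabets, kernels, schedule and number of iterations are all unrestricted. It follows that a binary linear code whose erasures can be filled in with certainty on a polynomial-size graph must have parity checks of polylogarithmic weight. By contrast, Gaussian elimination decodes Reed–Solomon and Reed–Muller codes up to capacity (see [14] for the latter).

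Earlier lower bounds restrict the graph. Cut-set bounds [9, 12, 13, 21] constrain realizations with a given topology or with few cycles. They cannot settle our question, since every linear code over a fixed field has a realization of polynomial size. Work on redundant parity checks [20, 22] permits cycles, but not hidden variables. We know of no earlier superpolynomial bound for these codes that permits arbitrary hidden variables and kernels.

The link between constraint propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh [5]. Monotone circuits are known to be weak at certain problems of linear algebra [4, 7, 11], but those results concern specially chosen functions and inputs. We need a bound for a given code, under independent erasures of constant density. We obtain it from a general comparison theorem (Theorem 4, Section 5), which is a monotone counterpart of Braverman's theorem [6] on circuits of bounded depth.

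The paper is arranged as follows. In Section 2 we define realizations and reduce the GDL to a monotone circuit. In Section 3 we prove a removal theorem by minimizing a relative entropy. In Section 4 we approximate powers of smooth functions by polynomials. In Section 5 we combine these tools to prove the comparison theorem, and in Section 6 we return to codes.

## 2. Junction Graphs with Hidden Variables.

Let $A$ be an alphabet of $q$ letters, and write $[n]=\{1,\dots,n\}$. A code $C\subseteq A^n$ has *strength* $k$ if any $k$ or fewer symbols of a uniformly random codeword are independent and uniform. A linear code of dual distance $d$ has strength $d-1$. The *erasure channel* replaces each symbol of a uniformly random codeword by $*$, independently with probability $\varepsilon$. We call its output $y$.

Add to the symbols $x_1,\dots,x_n$ any hidden variables $x_{n+1},\dots,x_{n'}$ with finite alphabets. A *junction graph* [3] is a graph whose vertices and edges carry labels $L(v),L(u,v)\subseteq[n']$, with $L(u,v)\subseteq L(u)\cap L(v)$, such that the vertices and edges containing any one index form a tree. A *realization* of $C$ is a junction graph with nonnegative kernels $\alpha_v(x_{L(v)})$, such that every codeword extends to a configuration with $\prod_v\alpha_v>0$. Its *size* is

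$$S=n+\sum_v|\operatorname{supp}\alpha_v|.$$

(Long parity checks are not penalized by this definition, since they can be replaced by chains of partial sums.) The realization does not depend on $y$.

Let $\chi_v(x_{L(v)})$ indicate agreement with $y$ at the unerased positions in $L(v)$. The GDL starts with all messages equal to 1. Up to positive constants, its updates and beliefs are

$$m_{v,u}\leftarrow\sum_{x_{L(v)\setminus L(v,u)}}\alpha_v\chi_v\prod_{u'\in N(v)\setminus u}m_{u',v},\qquad b_v=\alpha_v\chi_v\prod_{u\in N(v)}m_{u,v},\tag{2.1}$$

where $N(v)$ is the set of neighbors of $v$. (Nothing below changes if each observation is attached to just one vertex.) The GDL *rules out* $x_j=a$ at $v$, where $j\in L(v)$, if at some time, under some schedule, $b_v$ vanishes on all configurations with $x_j=a$.

Order $\Sigma=A\cup\{*\}$ by putting $*$ below every letter, distinct letters being incomparable, and order $\Sigma^n$ coordinatewise. A *monotone circuit* has two-input AND and OR gates, and each of its input nodes is an increasing Boolean function of one coordinate. Its size is its number of nodes.

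**Theorem 1.** *Fix a realization of size $S$, a vertex $v$, a position $j\in L(v)\cap[n]$ and a letter $a$. There is a monotone circuit $f$ of size $O(S^3)$, not reading position $j$, such that:*

*(i) $f(y)=1$ whenever $y_j=*$ and the GDL rules out $x_j=a$ at $v$;*

*(ii) $f$ vanishes on every codeword whose $j$th symbol is $a$.*

**Proof:** Consider the pairs $(u,x)$ with $x\in\operatorname{supp}\alpha_u$. First delete those which disagree with $y$ at an unerased position other than $j$. Then, in rounds, delete $(u,x)$ if some neighbor $u'$ has no remaining pair agreeing with $x$ on $L(u,u')$. The process stabilizes within $S$ rounds. In each round, the statement that a given pair has been deleted is a monotone formula of size $O(S)$ in the previous statements. Let $f=1$ if every pair $(v,x)$ with $x_j=a$ is eventually deleted.

The pairs coming from an extension of a codeword are never deleted on that codeword, which proves (ii). For (i), suppose $y_j=*$. By induction on the updates, all messages into $u$ are positive at every surviving pair $(u,x)$. Indeed, each neighbor has an agreeing survivor, which contributes a positive term to (2.1). Thus survivors always have positive belief. ▪

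## 3. Relative Entropy and a Removal Theorem.

Give each position an independent uniform letter and an independent uniform time in $[0,1]$. Let $Z(t)\in\Sigma^n$ be the word in which the positions with times less than $t$ are erased. This is a Markov process in $t$.

Fix $0\le s<t<1$. We treat two cases together.

- In the *revealing case*, $(X,Y)=(Z(t),Z(s))$, and $\Sigma$ has the order of Section 2.
- In the *erasing case*, $(X,Y)=(Z(s),Z(t))$, and that order is reversed.

In both cases $X\le Y$. Moreover, if $x$ and $y$ are in the supports of $X$ and $Y$, and $x\le y$, then the pair $(x,y)$ has positive probability. An *up-set* is a subset of $\Sigma^n$ which contains everything above each of its members.

**Theorem 2.** *There is a $\kappa=\kappa(s,t)\in(0,1)$, independent of $n$ and $q$, such that for all $B,B'\subseteq\Sigma^n$ some up-set $F$ satisfies*

$$\Pr(X\in B\setminus F)+\Pr(Y\in B'\cap F)\le\Pr(X\in B,\ Y\in B')^{\kappa}.\tag{3.1}$$

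Friedgut and Regev [10] proved a removal theorem for a wide class of product graphs, with much weaker bounds. The power law in (3.1) is essential for us. The minimizer used below is a Schrödinger bridge, and (3.4) is analogous to Conforti's transport inequality for diffusions [8].

**Proof:** Discard points of probability zero, and join $x\in B$ to $y\in B'$ if $x\le y$. Give these vertices the weights $\Pr(X=x)$ and $\Pr(Y=y)$. Take a vertex cover of minimum weight $\mu$, and let $F$ be the up-set generated by the points of $B$ outside the cover. The left side of (3.1) is at most $\mu$, so we may assume $\mu>0$.

Let $W=Z((s+t)/2)$, and let $\pi$ be the law of $(X,W,Y)$. Given $X$ and $Y$, each $W_i$ is chosen to be $X_i$ or $Y_i$ by an independent fair coin. For another law $P$, write $D(X)$, $D(W\mid X)$, etc., for the marginal and conditional relative entropies of $P$ with respect to $\pi$.

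By the max-flow min-cut theorem, there is a flow of value $\mu$ along the edges which respects the vertex weights. Dividing it by $\mu$ gives a law for $(X,Y)$ with $D(X,Y)<\infty$ and

$$D(X),\ D(Y)\le\ln(1/\mu).$$

Among all laws with these two marginals, let $P$ minimize $D(X,Y)$, and call the minimum $D^*$. Since $P$ is supported on $B\times B'$,

$$D^*\ge-\ln\pi(X\in B,\ Y\in B').\tag{3.2}$$

Extend $P$ to $W$ using the same fair coins. The law $P(x,w)P(w,y)/P(w)$ has the same $X$ and $Y$ marginals as $P$. Since $\pi$ is Markov, the relative entropy of this law is $D(X,W)+D(W,Y)-D(W)$. Forgetting $W$ cannot increase that quantity, so minimality gives

$$D^*\le D(X)+D(Y)+D(W\mid X)+D(W\mid Y).\tag{3.3}$$

We bound the last two terms by strong data processing [1]. Suppose a word $I$, whose reference law is a product, passes through independent channels to give $O$. If each channel contracts relative entropy from its reference input by a factor $\rho$, then the chain rule and convexity give

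$$D(O)=\sum_iD(O_i\mid O_{<i})\le\rho\sum_iD(I_i\mid O_{<i})\le\rho\sum_iD(I_i\mid I_{<i})=\rho D(I).$$

Condition first on the more heavily erased of $X,Y$. Each coordinate of $W$ is then a coordinate of the other word, replaced by a fixed symbol with probability $1/2$. By convexity, this channel contracts by a factor $1/2$.

Condition instead on the less heavily erased word. Its erased positions contribute nothing. At any other position the input is either the known letter or $*$. The reference probability of $*$ is $\gamma=(t-s)/(1-s)\in(0,1)$, and the channel halves the probability of $*$. Writing $D_2$ for binary relative entropy, the contraction factor is

$$\rho=\sup_{u\in[0,1],\ u\ne\gamma}\frac{D_2(u/2\,\|\,\gamma/2)}{D_2(u\,\|\,\gamma)}.$$

Numerator and denominator vanish at $\gamma$, as do their first derivatives. Their second derivatives have ratio $(1-u)/(2-u)$, which is less than $1/2$ on $(0,1)$. The quotient therefore extends continuously to $[0,1]$ and is everywhere less than $1/2$. Hence $\rho<1/2$.

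Since $D(X\mid Y)$ and $D(Y\mid X)$ are at most $D^*$, (3.3) becomes

$$(\tfrac12-\rho)D^*\le D(X)+D(Y)\le2\ln(1/\mu).\tag{3.4}$$

Together with (3.2), this proves the theorem with $\kappa=(1-2\rho)/4$. ▪

## 4. Polynomial Approximation of Powers.

Consider the $n$-fold power of a finite probability space whose atoms have probability at least $\lambda$. A *polynomial of degree at most $K$* is a sum of functions which each depend on at most $K$ coordinates. Every function has an orthogonal decomposition $g=\sum_dg_d$ by degree [18, Chapter 8]. For complex $\zeta$, put $T_\zeta g=\sum_de^{-\zeta d}g_d$. For real $\zeta\ge0$ this is the symmetric Markov semigroup which resamples each coordinate with probability $1-e^{-\zeta}$.

We need two published facts. The first is hypercontractivity [18, Theorem 10.21]:

$$\|g_d\|_6\le\Lambda^d\|g_d\|_2,\qquad\Lambda=\sqrt{5/\lambda}.\tag{4.1}$$

The second, due to Liskevich and Perelmuter [16], is that a symmetric Markov semigroup is contractive on complex $L^p$ in the sector $|\arg\zeta|<\arccos|1-2/p|$. Since $\arccos(2/3)>\pi/4$,

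$$\|T_\zeta g\|_6\le\|g\|_6\qquad\text{for }|\arg\zeta|\le\pi/4.\tag{4.2}$$

**Theorem 3.** *Let $w$ take values in $[0,1]$, and suppose $\sum_de^{d/R}\|w_d\|_2^2\le1$, where $R\ge1$. For every integer $r\ge1$ there is a real polynomial $p$ of degree $O(r^7R^2\log^2(2/\lambda))$ such that*

$$\|w^r-p\|_6\le3\cdot2^{-r}.$$

*The implied constant is absolute.*

**Proof:** Put $\beta=w^r$, and set

$$j=8r,\qquad M=8rj,\qquad\tau=\frac{j}{30M^2R},\qquad\sigma=\frac{\tau}{32}.$$

Thus $1/\sigma=O(r^3R)$.

*Step 1: the tail of $\beta$.* We restrict $\beta$ to a random cube, in the spirit of [15]. Represent each coordinate as a function of a uniform point of $\mathbb R/\mathbb Z$. Then $g_d$ is the part of the Fourier series of $g$ on characters with exactly $d$ nonzero frequencies.

Let $x$ be uniform on the torus. Independently choose $\xi_1,\dots,\xi_M$, each with independent coordinates which are zero with probability $e^{-\tau}$ and otherwise uniform. A character $\chi$ of degree $d$ has $\mathbf E\chi(\xi_l)=e^{-\tau d}$. For $I\subseteq[M]$, put $\xi_I=\sum_{l\in I}\xi_l$, and let $\Delta_I$ be the product over $l\in I$ of the operators $g\mapsto g(\cdot+\xi_l)-g$. If $|I|=i\ge1$, Parseval's identity gives

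$$\mathbf E|\Delta_Iw(x)|^2=\sum_d\big(2-2e^{-\tau d}\big)^i\|w_d\|_2^2\le(2\tau)^i\sup_d\,d^ie^{-d/R}\le(\tau iR)^i.$$

Consequently the random variable $\delta=\sum_{|I|>j}|\Delta_Iw(x)|$ satisfies

$$\|\delta\|_2\le\sum_{i>j}(eM/i)^i(\tau iR)^{i/2}\le\sum_{i>j}2^{-i}=2^{-j}.$$

Now $w(x+\xi_J)=\sum_{I\subseteq J}\Delta_Iw(x)$. As a function of $J\in\{0,1\}^M$, this is uniformly within $\delta$ of a polynomial $Q$ of degree at most $j$. So $\Psi(J)=\beta(x+\xi_J)$ is uniformly within $3r\delta$ of a polynomial of degree at most $rj$: use $Q^r$ if $\delta\le1/r$, and zero otherwise. The Walsh coefficients of $\Psi$ therefore satisfy

$$\mathbf E\sum_{|I|>rj}\widehat\Psi(I)^2\le9r^24^{-j}.\tag{4.3}$$

On the other hand,

$$\widehat\Psi(I)=\sum_\chi\widehat\beta(\chi)\chi(x)\prod_{l\in I}\frac{1-\chi(\xi_l)}2\prod_{l\notin I}\frac{1+\chi(\xi_l)}2.$$

Hence the left side of (4.3) equals

$$\sum_d\|\beta_d\|_2^2\ \Pr\Big(\operatorname{Bin}\big(M,\tfrac12(1-e^{-\tau d})\big)>rj\Big).$$

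When $\tau d\ge1$ the success probability exceeds $1/4$. Since $M/4=2rj$, the displayed probability is then at least $1/2$. We conclude that

$$\sum_{d\ge1/\tau}\|\beta_d\|_2^2\le18r^24^{-j}.\tag{4.4}$$

*Step 2: passage to $L^6$.* Let $h=(\mathrm{Id}-T_\sigma)^r\beta$. The multiplier $(1-e^{-\sigma d})^r$ is at most $32^{-r}$ for $d<1/\tau$, and at most 1 always. So (4.4) gives $\|h\|_2\le2\cdot32^{-r}$. Also $\|h\|_\infty\le2^r$, and thus

$$\|h\|_6\le\|h\|_\infty^{2/3}\|h\|_2^{1/3}\le2\cdot2^{-r}.$$

By the binomial theorem, $\beta-h=T_\sigma G$ for a real function $G$ with $\|G\|_\infty\le2^r$.

*Step 3: passage to a polynomial.* We adapt an argument of Mendel and Naor [17, Section 5]. Let $\Phi(\zeta)$ be the distance in $L^6$ from $T_\zeta G$ to the complex polynomials of degree at most $K$. This is the norm of a holomorphic function with values in a quotient space, so $\ln\Phi$ is subharmonic. By (4.2), $\Phi\le2^r$ on the sector $|\arg\zeta|\le\pi/4$. By (4.1), if $\operatorname{Re}\zeta\ge\ln(2\Lambda)$, then

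$$\Phi(\zeta)\le\sum_{d>K}2^{-d}\|G_d\|_2\le2^{r-K}.$$

The map $\zeta\mapsto\zeta^2$ takes the sector to the right half-plane. The second bound holds at all boundary points of modulus at least $b=2\ln^2(2\Lambda)$. Seen from $\sigma^2$, these points have harmonic measure $(2/\pi)\arctan(\sigma^2/b)\ge\sigma^2/(2b)$. The two-constants theorem gives

$$\Phi(\sigma)\le2^{\,r-K\sigma^2/(2b)}.$$

With $K=\lceil4rb/\sigma^2\rceil$ this is at most $2^{-r}$. Take $p$ to be the real part of a polynomial nearest to $T_\sigma G$. ▪

## 5. Monotone Circuits and Bounded Independence.

A random word is a *$k$-wise copy* of $Z(t)$ if any $k$ or fewer of its coordinates have the same joint law as in $Z(t)$. A polynomial of degree at most $k$ has the same mean on both words.

**Theorem 4.** *For $0\le s<t<1$ there is a $c=c(s,t)>0$ with the following property. If $\widetilde Z(s)$ and $\widetilde Z(t)$ are any $k$-wise copies of $Z(s)$ and $Z(t)$, and $f$ is a monotone circuit of size $N$, then*

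$$\Pr\big(f(\widetilde Z(t))=1\big)\le\Pr\big(f(\widetilde Z(s))=1\big)+\frac Nc\exp\left(-c\Big(\frac{k}{\log^2(2q)}\Big)^{1/9}\right).\tag{5.1}$$

For $q=1$ this concerns ordinary monotone circuits on $k$-wise independent bits. The gap between $s$ and $t$ cannot be dropped: for odd $n$, fixing the parity of $n$ fair bits changes the mean of their majority by order $n^{-1/2}$.

**Proof:** We shall show, in both cases of Section 3, that

$$\Pr(f(\widetilde X)=1)\le\Pr(f(Y)=1)+\text{error},\tag{5.2}$$

where $\widetilde X$ is a $k$-wise copy of $X$, the circuit is monotone in the order of that case, and the error has the form in (5.1). This is enough. The revealing case compares $\widetilde Z(t)$ with $Z((s+t)/2)$. The erasing case, applied to $1-f$ using De Morgan's laws, compares $Z((s+t)/2)$ with $\widetilde Z(s)$.

We follow the gate-by-gate plan of Razborov's approximation method [19]. Theorem 2 takes the place of the sunflower lemma. Fix an integer $r\ge1$.

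*Step 1: smoothing an up-set.* Let $X^+$ be the process $Z$ at the time $1/r$ of the way from $X$ to $Y$. For an up-set $F$, define

$$w_F(x)=\Pr(X^+\in F\mid X=x),\qquad\beta_F=w_F^r.$$

Since $X^+\ge X$, we have $\beta_F=1$ on $F$. We claim that

$$\Pr(Y\notin F\mid X=x)\le(1-w_F(x))^r.\tag{5.3}$$

Given $X=x$, assign each position where $Y$ differs from $x$ an independent uniform color in $[r]$. Let $Y^l$ be obtained from $x$ by making only the changes of color $l$. Each $Y^l$ has the conditional law of $X^+$. Also $Y^l\le Y$, so $Y\notin F$ implies that all the $Y^l$ lie outside $F$.

Now replace the joint law of $(Y_i^1,\dots,Y_i^r)$ by the product of its marginals, one position $i$ at a time. This cannot decrease the probability that all the words lie outside $F$. To see this, fix the other positions. If some $Y^l$ lies in $F$ already when $Y_i^l=x_i$, the probability is zero before and after. Otherwise let $a_l$ be the probability that the value of $Y_i^l$ puts $Y^l$ in $F$. These events are disjoint before the replacement and independent after it, and $1-\sum_la_l\le\prod_l(1-a_l)$. At the end the words are independent, which proves (5.3).

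Since $w(1-w)\le1/4$, it follows that

$$\beta_F(x)\Pr(Y\notin F\mid X=x)\le4^{-r}.\tag{5.4}$$

Next put $R=r/(t-s)$. One of $X_i,X_i^+$ is obtained from the other by overwriting it with $*$, independently, with probability at least $1/R$. So conditional expectation in either direction has squared norm at most $1-1/R$ on functions of mean zero. Taking tensor products gives

$$\|(w_F)_d\|_2^2\le e^{-d/R}\|(1_F)_d\|_2^2,$$

where the right side refers to the law of $X^+$. Theorem 3 therefore applies to $w_F$. The nonzero atoms of $X_i$ have probability $\Omega_{s,t}(1/q)$, so there is a polynomial $p_F$ with

$$\|p_F(X)-\beta_F(X)\|_6\le3\cdot2^{-r},\qquad\deg p_F\le K=O_{s,t}\big(r^9\log^2(2q)\big).\tag{5.5}$$

If $F$ depends on just one coordinate, so does $\beta_F$, and we take $p_F=\beta_F$.

*Step 2: an up-set for every node.* We assign an up-set $F_g$ to each node $g$, and write $\beta_g,p_g$ for the associated functions. For an input node, $F_g$ is the set on which it equals 1. For a gate $g$ with predecessors $h,h'$, put

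$$\begin{aligned}
F_g^0&=F_h\cap F_{h'},&\varphi_g&=\beta_h\beta_{h'}&&\text{if $g$ is AND},\\
F_g^0&=F_h\cup F_{h'},&\varphi_g&=\max(\beta_h,\beta_{h'})&&\text{if $g$ is OR}.
\end{aligned}$$

In either case (5.4) gives $\varphi_g(x)\Pr(Y\notin F_g^0\mid X=x)\le2\cdot4^{-r}$. Hence

$$\Pr\big(\varphi_g(X)\ge2^{-r},\ Y\notin F_g^0\big)\le2^{1-r}.$$

Let $\eta=2^{\kappa(1-r)}$. By Theorem 2 we can choose $F_g$ so that

$$\Pr\big(\varphi_g(X)\ge2^{-r},\ X\notin F_g\big)+\Pr(Y\in F_g\setminus F_g^0)\le\eta.$$

Since $\beta_g=1$ on $F_g$, the first term gives

$$\mathbf E\big[\varphi_g(X)^2(1-\beta_g(X))^2\big]\le4^{-r}+\eta\le2\eta.\tag{5.6}$$

If $Y$ avoids all the sets $F_g\setminus F_g^0$, induction shows that $Y\in F_g$ implies $g(Y)=1$. So at the output node $f$, using (5.4) again,

$$\mathbf E\beta_f(X)\le\Pr(Y\in F_f)+4^{-r}\le\Pr(f(Y)=1)+(N+1)\eta.\tag{5.7}$$

*Step 3: transfer to $\widetilde X$.* Associate with an AND gate the test polynomial

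$$p_hp_{h'}(1-p_g),$$

and with an OR gate the two test polynomials

$$p_h(1-p_g),\qquad p_{h'}(1-p_g).$$

By (5.5), (5.6) and Hölder's inequality, each test has mean square $O(\eta)$ at $X$. If $6K\le k$, it has the same mean square at $\widetilde X$.

Put $\theta=\eta^{1/4}$, and suppose $\theta\le1/2$. By Markov's inequality, all tests have absolute value at most $\theta/4$ at $\widetilde X$, except with probability $O(N\sqrt\eta)$. When this happens,

$$g(\widetilde X)=1\quad\Longrightarrow\quad p_g(\widetilde X)\ge1-\theta$$

at every node. This is clear at the inputs. At a gate with value 1, induction shows that one of its tests is $1-p_g$ times a factor of at least $1/4$, whence $|1-p_g|\le\theta$. It follows that

$$\Pr(f(\widetilde X)=1)\le\frac{\mathbf E\,p_f(\widetilde X)^2}{(1-\theta)^2}+O(N\sqrt\eta).$$

Finally, $\mathbf E\,p_f(\widetilde X)^2=\mathbf E\,p_f(X)^2\le\mathbf E\beta_f(X)+O(2^{-r})$. With (5.7), this proves (5.2) with error $O(N\theta)$.

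Choose $r$ as large as $6K\le k$ permits. Then $r=\Omega_{s,t}((k/\log^2(2q))^{1/9})$, and the error has the required form. If no such $r$ exists, or if $\theta>1/2$, then $k/\log^2(2q)$ is bounded in terms of $s$ and $t$, and the assertion is trivial for small $c$. ▪

## 6. The Lower Bound for Junction Graphs.

We can now prove our main result. From here on $q\ge2$.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. Let $C\subseteq A^n$ have strength $k$, and take any realization of $C$ of size $S$. On the channel with erasure probability $\varepsilon$, the probability that the GDL rules out any value of any erased symbol, at any vertex, is at most*

$$\frac{S^5}{c}\exp\left(-c\Big(\frac k{\log^2q}\Big)^{1/9}\right).\tag{6.1}$$

**Proof:** We may assume $k\ge2$. Fix $v,j,a$, and let $f$ be the circuit of Theorem 1. Omit position $j$ from all words. The received word is then a $(k-1)$-wise copy of $Z(\varepsilon)$. A uniform codeword conditioned to have $j$th symbol $a$ is a $(k-1)$-wise copy of $Z(0)$, and $f$ always vanishes on it. So Theorem 4, with $s=0$ and $t=\varepsilon$, bounds $\Pr(f(y)=1)$ by the error term in (5.1), with $N=O(S^3)$.

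For a given $j$, every letter occurs at position $j$ in $\operatorname{supp}\alpha_v$ whenever $j\in L(v)$. There are thus at most $S$ pairs $(v,a)$ for each $j$, and at most $S^2$ triples in all. A union bound completes the proof. ▪

For the realizations normally used in coding theory, the conclusion is that the GDL learns nothing at all about any erased symbol.

**Corollary 1.** *Suppose in addition that the alphabets are groups and each kernel is the indicator of a subgroup, as in a linear realization. Then, except with probability (6.1), the marginal belief about every erased symbol is exactly uniform at all times.*

**Proof:** Products and marginals of coset indicators, when nonzero, are multiples of coset indicators. By (2.1), every marginal belief is therefore uniform on its support. By Theorem 5 that support is all of $A$. ▪

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, and consider codes whose rates are bounded away from 0 and 1. A realization on which the GDL rules out some value of an erased symbol with probability at least $1/n$ must have size at least*

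- *$\exp(n^{1/18-o(1)})$ for binary Reed–Muller codes;*
- *$\exp(\Omega((n/\log^2n)^{1/9}))$ for Reed–Solomon codes with $q=n^{O(1)}$;*
- *$\exp(\Omega(n^{1/9}))$ for almost all linear codes over a fixed field.*

**Proof:** A Reed–Muller code of length $2^m$ with such a rate has order $u=m/2+O(\sqrt m)$ and dual distance $2^{u+1}=n^{1/2+o(1)}$. The strength of a Reed–Solomon code is its dimension. A random linear code has dual distance $\Omega(n)$ with probability tending to 1, by the Gilbert–Varshamov argument. Now apply (6.1). ▪

Read in the other direction, Theorem 5 is a structure theorem for iteratively decodable codes.

**Corollary 3.** *Fix $\varepsilon\in(0,1)$. Suppose a linear code has a realization of size $S$ such that, for each $j$, with probability at least $1/S$ the symbol $x_j$ is erased and one of its values is ruled out. Then the code has a sequence of parity checks whose supports cover $[n]$, in which each check involves only $O_\varepsilon(\log^9S\,\log^2q)$ positions not involved in earlier checks.*

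**Proof:** Choose $k=O_\varepsilon(\log^9S\log^2q)$ so that (6.1) is less than $1/S$. Start with $J=\emptyset$. As long as some parity check has between 1 and $k$ nonzero positions outside $J$, add those positions to $J$.

Suppose this stops with $J\ne[n]$. The subcode vanishing on $J$, restricted to the other positions, then has strength $k$, and so does each of its cosets. Condition on the transmitted symbols in $J$, regard them as hidden variables, and fix their values in the kernels. This gives a realization of the relevant coset of size at most $S$, and it can only create more zeros in (2.1). Theorem 5 now contradicts the hypothesis for any $j\notin J$. ▪

Two questions remain open here. First, we do not expect the exponent $1/9$ to be optimal. It cannot exceed 1, since every code over a fixed alphabet has a one-vertex realization of size $\exp(O(n))$, on which the GDL is exact. Second, for general kernels Theorem 5 concerns zeros of beliefs, and hence decoding with certainty. Outside the setting of Corollary 1 it does not limit a decoder which guesses from strictly positive beliefs, and it makes no assertion about channels without erasures.
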